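# The Sharp Number of Sensors for Common Support Recovery with Designed Measurement Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed compressed sensing, each of $J$ sensors takes $M$ linear measurements of its own length-$N$ signal, and the signals share a support of size $K$. For i.i.d. Gaussian coefficients, it is known that any $M\ge1$ identifies the support when $J$ is large enough. We determine the smallest such $J$ over all decoders and all nonadaptive measurement matrices, which may depend on the sparsity basis. For $K\to\infty$, $M=o(K)$ and $N\ge K^{1+\eta}$ with $\eta>0$ fixed, it equals**

$$(1+o(1))\,\frac{K\ln K}{\int_0^\infty\min\{\ln K,\,-\ln\Pr(\mathrm{Poisson}(t)\ge M)\}\,dt}.$$

**This has order $K/M+K\ln K/M^2$ and does not depend on $N$, whereas Gaussian matrices need at least order $(K/M)^2\ln N$ sensors. A greedy voting decoder attains the threshold. Below it, the success probability of every design and decoder tends to zero. For fixed $M$ and $N$ polynomial in $K$, any fixed factor above the threshold is achievable with bounded dynamic range and a constant noise level.**

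## I. INTRODUCTION

Sensors that observe one physical phenomenon often record signals built from the same few basis elements, with amplitudes that differ from sensor to sensor. A network can then learn which elements are active even when no sensor takes enough measurements to determine its own signal. The main cost of doing so is the number of sensors.

### A. The common support problem

Duarte, Sarvotham, Baron, Wakin and Baraniuk [1], [2] call this setting JSM-2. Theorem 1 of [1] assumes i.i.d. Gaussian coefficients and Gaussian matrices. It states that, for any $M\ge1$, a one-step greedy algorithm finds the support with probability tending to one as $J\to\infty$. It does not bound $J$. Ramesh, Murthy and Tyagi [3] later showed that Gaussian matrices with $M<K/2$ need a number of sensors quadratic in $K/M$.

### B. Contributions

We keep the signal model of [1] and its independently operating sensors, and we optimize the matrices as well as the decoder. For $K\to\infty$ and every $M=o(K)$, we identify an explicit threshold $J_0$ with the following properties.

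- With $(1+\varepsilon)J_0$ sensors, a greedy decoder finds the support for every signal length $N$ (Theorem 1).
- With $(1-\varepsilon)J_0$ sensors and $N\ge K^{1+\eta}$, every nonadaptive linear design fails (Theorem 2).

Our matrices are not i.i.d. Gaussian, and they use the sparsity basis. This is unavoidable: the quadratic lower bound holds for every design that must work in all bases (Proposition 1).

Section II reviews earlier work, and Section III defines the model and $J_0$. Section IV gives the algorithm and the results, and Section V concludes. The appendices contain the proofs.

## II. EARLIER WORK

**Gaussian matrices:** For $(\log K)^2\le M<K/2$, the optimal number of sensors is $\Theta((K/M)^2\log(K(N-K)))$, and the lower bound extends to $M=1$ [3]. Deterministic coefficients are treated in [4], and the regime $M>K$ in [5]. These results fix the matrix ensemble.

**Group testing:** A noiseless measurement with a $0/1$ row vanishes, almost surely, exactly when the row misses the support. For $K=\lceil N^\vartheta\rceil$ with $0<\vartheta<1$, the optimal group tests of Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [6] therefore give a scheme with

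$$\frac{1+o(1)}{M}\max\Big\{\frac{K\ln K}{\ln^22},\ \frac{K\ln(N/K)}{\ln2}\Big\}$$

sensors. Our threshold is smaller by a factor of more than $3.4$ at $M=1$, and by an unbounded factor as $M\to\infty$.

Tests that report the strongest or the first active item of a pool appear in tropical and cascaded group testing [7]–[9]. Our design borrows this idea of priorities. Those models prescribe what a test reports. Here the reports must be extracted from linear measurements with unknown amplitudes, and the converse must cover arbitrary real matrices with $M$ rows.

**Borrowed techniques:** The folding in Lemma 1 is a classical device from stochastic bin packing [10]. The converse follows [6] in shrinking the population, pruning high degrees and using positive correlation. The Laplace transform argument in Lemma 3 is modeled on the derivation of the Beta law in scenario optimization [11]. The main new ingredients are sharp bounds on the leverage scores of an arbitrary matrix (Lemmas 3–5).

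## III. SIGNAL AND MEASUREMENT MODEL

### A. Common sparse supports

Let $\Psi$ be a known orthonormal basis of $\mathbb R^N$, and let $x_j=\Psi\theta_j$ for $j=1,\dots,J$. Each $\theta_j$ vanishes outside a common set $\Omega$. The coefficients $\theta_j(n)$, $n\in\Omega$, are i.i.d. $\mathcal N(0,1)$ over $j$ and $n$. Sensor $j$ reports $y_j=\Phi_jx_j\in\mathbb R^M$.

A *design* is any joint distribution of real $M\times N$ matrices $\Phi_1,\dots,\Phi_J$, independent of the support and the coefficients. It may depend on $N$, $K$ and $\Psi$, and the decoder knows the matrices. Except in Proposition 1, we absorb $\Psi$ into the matrices and take $\Psi=I$. Column $n$ of $\Phi_j$ is written $\phi_{j,n}$.

### B. The threshold

Write $\Lambda=\ln K$, and let $G$ be a Gamma variable with shape $M$ and scale one. Put

$$F(t)=\Pr(G\le t)=\Pr(\mathrm{Poisson}(t)\ge M),\qquad f(t)=-\ln F(t),$$

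$$C=\int_0^\infty\min\{f(t),\Lambda\}\,dt,\qquad J_0=\frac{K\Lambda}{C}.\tag{1}$$

Let $h(u)=u-1-\ln u$, and let $u\in(0,1)$ solve $h(u)=\Lambda/M$. Appendix A gives the following forms as $K\to\infty$.

| Regime | $J_0$, up to a factor $1+o(1)$ |
|---|---|
| $M$ fixed | $K\ln K/c_M$, where $c_M=\int_0^\infty f$ and $c_1=\pi^2/6$ |
| any $M\to\infty$ | $2K\ln K/\big(M^2(1-u)^2\big)$ |
| $1\ll M\ll\ln K$ | $2K\ln K/M^2$ |
| $M\gg\ln K$ | $K/M$ |

## IV. RECONSTRUCTION AND ITS LIMITS

### A. Recovery via greedy voting

Each sensor ranks the indices it sees and measures them with geometrically decreasing gains. Its $M$ measurements then reveal its $M$ strongest active gain levels. An index preceded by $t$ active indices on average is hidden with probability about $F(t)$. We assign ranks so that each index is hidden at all of its sensors with probability slightly below $1/K$.

The parameters are *positions* $0<t_1<\dots<t_S$, a random multiset $\mathcal T$ of positions, integers $D$ and $V$, and a gain ratio $L>1$. Each sensor has $Q=SD$ cells, and cells $(s-1)D+1,\dots,sD$ form *stratum* $s$. Let $g_c$ be the unit vector along $(1,c,\dots,c^{M-1})$. Steps 1 and 2 build the matrices, and Steps 3 and 4 decode.

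1) **Hash:** Each index $n$ draws its own copy of $\mathcal T$. For each element $t_s$ of that copy, it throws a ball into a uniform sensor and a uniform cell of stratum $s$. All draws are independent. If several balls of $n$ reach one sensor, keep only one, in the lowest-numbered cell.

2) **Weight:** Set $\phi_{j,n}=L^{-c}g_c$ if $n$ has a kept ball in cell $c$ of sensor $j$. Otherwise set $\phi_{j,n}=0$.

3) **Read:** For each sensor, put $c_0=0$ and do the following for $i=1,\dots,M$. Let $R$ be the distance from $y_j$ to $\mathrm{span}\{g_{c_1},\dots,g_{c_{i-1}}\}$, and let $c_i$ be the integer nearest to $-\log_LR$. Stop if $R=0$ or $c_i\notin\{c_{i-1}+1,\dots,Q\}$. Otherwise report cell $c_i$.

4) **Vote:** Output the indices that have at least $V$ kept balls in reported cells.

**Theorem 1:** *Fix $\varepsilon\in(0,1)$. Let $K\to\infty$, $1\le M=o(K)$ and $J\ge(1+\varepsilon)J_0$.*

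1) *The parameters can be chosen so that the algorithm outputs $\Omega$ with probability $1-o(1)$, uniformly over $N$ and over supports with $|\Omega|\le K$. Decoding takes $O(JM^3+N\ln K)$ operations on real numbers.*

2) *If $M$ is fixed and $N\le K^A$ for a constant $A$, then $Q$ and $L$ can be bounded in terms of $M,\varepsilon,A$. The nonzero columns then have norms within a constant ratio. Recovery also tolerates independent additive noise vectors $z_j$ with $\mathbb E\|z_j\|\le\sigma_0$, for a constant $\sigma_0(M,\varepsilon,A)>0$.*

The proof is in Appendix B.

### B. A converse for all matrices

A general matrix need not rank its columns. It may instead spread weak information over many of them. The next theorem shows that no such design improves the leading constant.

**Theorem 2:** *Fix $\varepsilon\in(0,1)$ and $\eta>0$. Let $K\to\infty$, $1\le M=o(K)$ and $N\ge K^{1+\eta}$, and let $\Omega$ be uniform among the sets of size $K$. If $J\le(1-\varepsilon)J_0$, the probability of recovering $\Omega$ tends to zero, uniformly over all designs and decoders, even without noise.*

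The proof is in Appendices C and D. Under these assumptions, the two theorems show that the least number of sensors achieving any fixed error probability in $(0,1)$ is $(1+o(1))J_0$.

### C. Matrices that ignore the basis

The following extends the Fano bound of [3] beyond Gaussian matrices. Its proof is in Appendix E.

**Proposition 1:** *Let $M\le K-5$ and $K<N$, and let $\Omega$ be uniform among the sets of size $K$. Suppose a design does not depend on $\Psi$ and has error probability at most $\delta$ for every orthonormal $\Psi$ known to the decoder. Then*

$$J\ge\frac{4(K-M-2)(K-M-4)}{M(M+2)}\big[(1-\delta)\ln(N-K+1)-\ln2\big].$$

## V. CONCLUSIONS

**Measurement budget:** In the range of Theorem 2, the optimal total number of measurements is $(1+o(1))K$ exactly when $M/\ln K\to\infty$. For $1\ll M\ll\ln K$, doubling the measurements per sensor divides the number of sensors by four.

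**Limitations:** We recover only the support, since $M<K$ measurements cannot determine $K$ coefficients. We do not bound the dynamic range when $M$ grows or $N$ is superpolynomial in $K$. The converse does not cover $N=K^{1+o(1)}$.

## APPENDIX A: PRELIMINARIES

The Gamma density is log-concave, so $F$ is log-concave. Thus $f$ is convex and decreases strictly from $\infty$ to $0$. The Chernoff bound and $M!\le e\sqrt M(M/e)^M$ give, for $0<t\le M$,

$$Mh(t/M)\le f(t)\le-\ln\frac{e^{-t}t^M}{M!}\le Mh(t/M)+\ln(e\sqrt M).\tag{2}$$

Wherever $F(t)\ge1/2$, we have

$$f(t)\le2(1-F(t))\le 2\,\mathbb EG^2/t^2\le4M^2/t^2.\tag{3}$$

This includes all $t\ge M$, because the median of $G$ is below its mean. Hence $\int_M^\infty f\le2\mathbb E(G-M)_+\le\sqrt M$.

Direct integration gives $\int_0^1\min\{h(v),h(u)\}\,dv=(1-u)^2/2$. Therefore

$$\frac{M^2(1-u)^2}{2}\le C\le\min\Big\{\frac{M^2(1-u)^2}{2}+M\ln(e\sqrt M),\ M\Lambda\Big\}+\sqrt M.\tag{4}$$

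If $M=O(\Lambda)$, then $u$ stays away from $1$ and $C=\Theta(M^2)$. If $M/\Lambda\to\infty$, then $(1-u)^2/2\sim\Lambda/M$ and $C\sim M\Lambda$. For fixed $M$, monotone convergence gives $C\to c_M$. These facts and (4) yield the table.

By passing to subsequences, it suffices to prove both theorems in the two cases $M=O(\Lambda)$ and $M/\Lambda\to\infty$. Throughout, $\zeta=\varepsilon/10$ and $K$ is large.

We use two correlation inequalities for nonnegative nondecreasing functions $X_i$.

- *Negative association* [12]: if balls are thrown independently into bins and the $X_i$ depend on the counts in disjoint sets of bins, then $\mathbb E\prod X_i\le\prod\mathbb EX_i$.
- *Harris's inequality* [13]: if the $X_i$ are functions of independent Bernoulli variables, then $\mathbb E\prod X_i\ge\prod\mathbb EX_i$.

## APPENDIX B: PROOF OF THEOREM 1

**Lemma 1:** *There are a constant $a>0$, boundedly many positions $aM\le t_1<\dots<t_S$, and a random multiset $\mathcal T$ of at most $k$ positions such that*

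$$\sum_{t\in\mathcal T}f(t)\ge(1+\zeta)\Lambda\ \text{ always},\qquad \mathbb E\,\#\{t\in\mathcal T:t\le t_s\}\le(1+6\zeta)\frac{\Lambda}{C}\,t_s\ \text{ for all }s.\tag{5}$$

*Here $k=O(\Lambda)$ if $M=O(\Lambda)$, and $k=1$ if $M/\Lambda\to\infty$. For fixed $M$, the positions do not depend on $K$.*

*Proof:* If $M/\Lambda\to\infty$, take $\mathcal T=\{M/(1+\zeta)\}$ and apply (2) and (4).

Now let $M=O(\Lambda)$. Call $f(t)$ the *size* of position $t$, and put $\lambda_i=2^{-i}(1+3\zeta)\Lambda$. By convexity, the image of Lebesgue measure under $f$ has a nonincreasing density $\nu_0$ on $(0,\lambda_0)$. Define

$$\nu_{i+1}(x)=\nu_i(x)-\nu_i(\lambda_i-x),\qquad 0<x<\lambda_{i+1}.$$

By induction, each $\nu_i$ is nonnegative and nonincreasing.

Define a measure $\mu$ on finite multisets, called *bundles*, as follows.

- Each singleton $\{t\}$ with $f(t)\ge\lambda_0$ has weight $dt$.
- For $i\ge0$ and $x\in(\lambda_{i+1},\lambda_i)$, take $2^i$ copies of each of the two positions with sizes $x$ and $\lambda_i-x$. This bundle has weight $2^{-i}\nu_i(x)\,dx$.

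Level $i$ uses all of $\nu_i$ on $(\lambda_{i+1},\lambda_i)$ and leaves $\nu_{i+1}$ on $(0,\lambda_{i+1})$. So the positions in all bundles, counted with multiplicity, have exactly Lebesgue intensity. Each bundle has $\sum\min\{f,\lambda_0\}=\lambda_0$. The total mass of $\mu$ is therefore $\lambda_0^{-1}\int\min\{f,\lambda_0\}\ge C/\lambda_0$.

Let $E=\{t<aM\}\cup\{t:f(t)<a\}$. By (2), (3) and $C=\Theta(M^2)$, a small constant $a$ gives

$$\int_Ef\le M^2\Big(\int_0^ah+a+4\sqrt a\Big)\le\zeta C/2.$$

The copies of a bundle's smallest position contribute at least $\lambda_0/2$ to its sum. Discarding the bundles whose smallest position lies in $E$ thus removes mass at most $\zeta C/\lambda_0$. Each remaining bundle has at most $k=\lceil2\lambda_0/a\rceil$ elements.

From the remaining bundles, delete all positions of size below $\zeta a$. Each bundle keeps total size at least $(1-\zeta)\lambda_0\ge(1+\zeta)\Lambda$. By (3), all positions now lie in $[aM,\,2M/\sqrt{\zeta a}\,]$. Round them down to the grid $t_s=aM(1+\zeta)^{s-1}$, which can only increase their sizes.

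Normalize the remaining measure to obtain the law of $\mathcal T$. The expected number of positions at most $t_s$ is bounded by

$$\frac{(1+\zeta)t_s}{(1-\zeta)C/\lambda_0}\le(1+6\zeta)\frac{\Lambda}{C}\,t_s.\qquad\blacksquare$$

Call a cell *occupied* if it holds a kept ball of an index in $\Omega$. Let $\alpha$ be the least distance from a vector $g_c$ to the span of at most $M-1$ others. It is positive by the Vandermonde determinant.

**Lemma 2:** *Let $\gamma\in(0,1)$ and $w\ge1$. Put $W_0=2(w+1)/\gamma$ and $L=(W_0+8M/(\alpha\gamma))^2$. Fix all placements. Suppose sensor $j$ sees at most $w$ indices of $\Omega$, and $\mathbb E\|z_j\|\le L^{-Q-1}$. With probability at least $1-\gamma$, its report includes its first $M$ occupied cells, or all of them if there are fewer.*

*Proof:* Write $y_j=\sum_cL^{-c}U_cg_c+z_j$, where $U_c$ is the sum of the coefficients in cell $c$. The variable $W=\sum_c|U_c|+L^{Q+1}\|z_j\|$ has mean at most $w+1$. In an occupied cell, $U_c$ is Gaussian with variance at least one. Hence, with probability at least $1-\gamma$, we have $W\le W_0$, and $|U_c|\ge\gamma/(4M)$ in the first $M$ occupied cells.

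On this event, suppose the first $i-1$ occupied cells have been read, with $i\le M$, and let $c$ be the next one. Then

$$L^{-1/2}<\frac{\alpha\gamma}{4M}-\frac{W_0}{L}\le L^cR\le W_0<L^{1/2}.$$

So $c_i=c$, and induction finishes the proof. ∎

*Proof of Theorem 1:* Take the positions and $\mathcal T$ from Lemma 1, and set

$$\gamma=\tfrac13\min_s\big(F(t_s)^{1-\zeta/4}-F(t_s)\big),\quad V=1+\Big\lfloor\frac{\zeta\Lambda}{4\ln(1/\gamma)}\Big\rfloor,\quad D=\Big\lceil\frac{ekM}{V}(KN)^{1/V}\Big\rceil.$$

Take $L$ from Lemma 2 with $w=1+t_S/\gamma$.

*False alarms.* The balls of an index $n\notin\Omega$ are independent of the reports. Given the reports and its multiset, each ball hits a reported cell independently with probability at most $M/D$. So $n$ is selected with probability at most $(ekM/(VD))^V\le1/(KN)$.

*Loads.* The number of balls thrown by $\Omega$ into strata $1,\dots,s$ has mean at most $(1+6\zeta)J_0t_s$ and variance at most $k$ times its mean. By (4), $J_0\to\infty$ and $J_0t_1\ge aK/2$. By Chebyshev's inequality, with probability $1-O(k/K)$ this number is at most $(J-1)t_s$ for every $s$. Condition on multisets for which this holds.

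*Misses.* Fix $n\in\Omega$ and condition on its throws. Its kept balls lie in distinct sensors. Call such a ball, in stratum $s$, *bad* if the other indices of $\Omega$ throw either

- at least $M$ balls into strata $1,\dots,s$ of its sensor, or
- more than $t_S/\gamma$ balls into its sensor in total.

A Bernoulli$(1/J)$ variable is stochastically dominated by a Poisson$(1/(J-1))$ variable. Together with Markov's inequality, this shows that the ball is bad with probability at most $F(t_s)+\gamma$.

Given all placements, Lemma 2 shows that each ball that is not bad yields a vote with probability at least $1-\gamma$, independently across sensors. Let $X$ be the number of votes for $n$, and let $Y$ be the total size of its kept balls. Negative association gives

$$\mathbb E\gamma^X\le\mathbb E\prod_{\text{kept}}(\mathbf 1_{\rm bad}+2\gamma)\le\prod_{\text{kept}}(F(t_s)+3\gamma)\le e^{-(1-\zeta/4)Y}.$$

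Consequently

$$\Pr(X<V)\le K^{\zeta/4}e^{-(1-\zeta/4)Y}.\tag{6}$$

If no ball of $n$ was discarded, then $Y\ge(1+\zeta)\Lambda$, and (6) is at most $K^{-1-\zeta/4}$. This is the only possibility when $k=1$.

Otherwise $M=O(\Lambda)$, so $J\ge K^{1-o(1)}$. Exactly one ball is discarded with probability at most $k^2/J$. The discarded ball is no larger than the one kept at the same sensor, so $Y\ge(1+\zeta)\Lambda/2$ and (6) is at most $K^{-1/2}$. Two or more balls are discarded with probability at most $k^4/J^2$.

Thus $n$ is missed with probability $o(1/K)$, and a union bound proves recovery. Reading costs $O(M^3)$ operations per sensor and voting costs $O(k)$ per index, which proves part 1.

For fixed $M$, the numbers $S,\gamma,w$ are constants and $V=\Theta(\Lambda)$. If also $N\le K^A$, then $D$ is bounded, and so are $Q$, $1/\alpha$ and $L$. Lemma 2 already allows noise, so part 2 follows. ∎

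## APPENDIX C: LEVERAGE SCORES OF AN ARBITRARY MATRIX

Fix finitely many vectors $\phi_n\in\mathbb R^M$ and $\sigma>0$. For an index set $B$, define

$$\Sigma(B)=\sigma^2I+\sum_{n\in B}\phi_n\phi_n^{\mathsf T},\qquad \ell_n(B)=\phi_n^{\mathsf T}\Sigma(B\cup\{n\})^{-1}\phi_n.$$

Then $\ell_n(B)=x/(1+x)$ with $x=\phi_n^{\mathsf T}\Sigma(B\setminus\{n\})^{-1}\phi_n$. It is nonincreasing in $B$ and does not depend on whether $n\in B$.

A *$q$-sample* $T$ contains each index independently with probability $q$. Taking a trace and then an expectation gives

$$\sum_{n\in B}\ell_n(B)\le M,\qquad q\sum_n\mathbb E\,\ell_n(T)\le M.\tag{7}$$

Put $r_n=1-\mathbb E\,\ell_n(T)$. The sharp constants come from the following exact law, which holds whatever the vectors are.

**Lemma 3:** *Let $m_n$ be i.i.d. Poisson$(q)$, and put $\Sigma_m=\sigma^2I+\sum_nm_n\phi_n\phi_n^{\mathsf T}$. Given $m$, draw $\xi\in\mathbb C^M$ with density $\pi^{-M}\det\Sigma_m\,e^{-\xi^*\Sigma_m\xi}$. Let $e_n(\xi)=\exp(-|\phi_n^{\mathsf T}\xi|^2)$. Then*

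$$v(\xi)=\sigma^2\|\xi\|^2+q\sum_n(1-e_n(\xi))$$

*has the same law as $G$.*

*Proof:* Run the construction with $(s\sigma^2,sq)$ in place of $(\sigma^2,q)$, for any $s>0$, leaving the function $v$ unchanged. Weighting the law of $m$ by $e^{-\xi^*\Sigma_m\xi}$ has normalizing factor $e^{-sv(\xi)}$. Under the weighted law, the $m_n$ are independent Poisson variables with means $sq\,e_n(\xi)$.

The determinant is affine in each $m_n$, because $\phi_n\phi_n^{\mathsf T}$ has rank at most one. Its expectation is therefore obtained by substituting these means. So the marginal density of $\xi$ is

$$s^Me^{-sv(\xi)}\,\pi^{-M}\det\Big(\sigma^2I+q\sum_ne_n(\xi)\phi_n\phi_n^{\mathsf T}\Big).$$

Let $\omega$ be the image under $v$ of the measure $\pi^{-M}\det(\cdots)\,d\xi$, which does not depend on $s$. The density integrates to one, so $\int e^{-st}\omega(dt)=s^{-M}$ for all $s>0$. Uniqueness of Laplace transforms gives $\omega(dt)=t^{M-1}dt/(M-1)!$. At $s=1$, the law of $v(\xi)$ is $e^{-t}\omega(dt)$. ∎

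**Lemma 4:** *For $0<q<1$,*

$$q\sum_n-\ln\big(r_n+q(1-r_n)\big)\le c_M,\tag{8}$$

$$\mathbb E\Big(q\sum_{n\notin T}\ell_n(T)-M\Big)_+\le\sqrt M.\tag{9}$$

*Proof:* A Gaussian integral gives

$$\chi_n(m):=\mathbb E[1-e_n(\xi)\mid m]=\phi_n^{\mathsf T}(\Sigma_m+\phi_n\phi_n^{\mathsf T})^{-1}\phi_n.$$

The right side is convex in $m$. If $m$ is the indicator vector of $T$ and $n\notin T$, it equals $\ell_n(T)$.

Every convex $\varphi$ satisfies $\varphi(i)\ge\varphi(0)+i(\varphi(1)-\varphi(0))$ at integers $i\ge0$. So replacing the Poisson$(q)$ coordinates by Bernoulli$(q)$ coordinates, one at a time, cannot increase the mean of a convex function. In particular, $\mathbb E[1-e_n(\xi)]\ge(1-q)(1-r_n)$.

For independent copies $\xi_1,\dots,\xi_d$ of $\xi$, Lemma 3 now gives

$$q\sum_n\big((1-q)(1-r_n)\big)^d\le\mathbb E\,q\sum_n\prod_{i\le d}(1-e_n(\xi_i))\le\mathbb E\min_{i\le d}v(\xi_i)=\int_0^\infty(1-F)^d\,dt.$$

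Dividing by $d$ and summing over $d\ge1$ proves (8).

For (9), apply the same replacement to the convex function $(q\sum_n\chi_n(m)-M)_+$. Since $q\sum_n\chi_n(m)\le\mathbb E[v(\xi)\mid m]$, Jensen's inequality bounds its Poisson mean by $\mathbb E(G-M)_+\le\sqrt M$. ∎

**Lemma 5:** *Let $M=O(\Lambda)$ and $q=K^{-\eta+o(1)}$ with $\eta>0$ fixed. Uniformly over the vectors and $\sigma$,*

$$q\sum_n\min\{-\ln r_n,\Lambda\}\le(1+o(1))\,C.$$

*Proof:* Order the indices so that $r_1\le r_2\le\cdots$. For a rank $i$, put $t=qi$ and $T_i=T\cap\{1,\dots,i\}$. Monotonicity and (7) give

$$t\,r_i\ge q\sum_{n\le i}\mathbb E[1-\ell_n(T_i)]=\mathbb E\sum_{n\in T_i}(1-\ell_n(T_i))\ge\mathbb E(|T_i|-M)_+.$$

Thus $r_i\ge1-M/t$. For $M\sqrt q\le t\le M$, keep only the outcome $|T_i|=M+1$. Since $M\sqrt q\to0$, this gives

$$r_i\ge\frac{(t-Mq)^M(1-q)^i}{(M+1)!}\ge(1-o(1))\frac{e^{-t}t^M}{(M+1)!}.\tag{10}$$

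By passing to a subsequence, we may assume that $M$ is constant or tends to infinity.

*Constant $M$.* By (10) and the ordering, only $O(q^{1/(2M)-1})$ indices have $r_n<\sqrt q$. They contribute $O(q^{1/(2M)}\Lambda)=o(1)$. For $r\ge\sqrt q$,

$$\ln\frac{r+q(1-r)}{r}\le\sqrt q\,(1-r)\le-\sqrt q\,\ln r.$$

By (8), the other indices therefore contribute at most $c_M/(1-\sqrt q)=(1+o(1))C$.

*Growing $M$.* Split the ranks into four ranges.

- Ranks with $t<M\sqrt q$ contribute at most $M\sqrt q\,\Lambda=o(1)$.
- For $M\sqrt q\le t\le M$, (2) and (10) give $-\ln r_i\le Mh(t/M)+O(\ln M)\le f(t)+O(\ln M)$. Since $f$ decreases, these ranks contribute at most $C+O(M\ln M)$.
- For $M<t\le2M$, comparison with rank $\lfloor M/q\rfloor$ gives $-\ln r_i=O(\ln M)$. These ranks contribute $O(M\ln M)$.
- For $t>2M$, we have $r_i\ge1/2$ and $-\ln r_i\le2(1-r_i)$. By (7), these ranks contribute at most $2M$.

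The total is at most $C+O(M\ln M)$, and $C=\Theta(M^2)$. ∎

## APPENDIX D: PROOF OF THEOREM 2

### A. Reductions

Condition on the matrices, and decrease $\eta$ so that $\eta\le\zeta$. Reveal to the decoder a uniform superset of $\Omega$ of size $\lceil K^{1+\eta}\rceil$. Within that set, $\Omega$ is still uniform. We may therefore assume $N=\lceil K^{1+\eta}\rceil$, and we put $p=K/N$.

Add independent $\mathcal N(0,\sigma^2I)$ noise at each sensor. Our bounds will be uniform in $\sigma>0$, and this suffices for $\sigma=0$. Indeed, by density of continuous functions in $L^1$, the success probability of a noiseless decoder can be approximated by that of a randomized decoder whose output probabilities are continuous in the data. For the latter, the success probability is continuous as $\sigma\downarrow0$.

For $\sigma>0$, an optimal decoder is deterministic. Write $\Sigma_j$ and $\ell_{j,n}$ for the quantities of Appendix C at sensor $j$. Under a support $B$, the data have law $P_B=\bigotimes_j\mathcal N(0,\Sigma_j(B))$.

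**Lemma 6:** *Fix $\kappa,R>0$ and sets of sensors $H_n$. Let*

$$Z=p\sum_{n\notin\Omega}\mathbf 1\Big\{\sum_{j\notin H_n}\ell_{j,n}(\Omega)^2\le\frac{\kappa^2}{2}\Big\}\prod_{j\in H_n}\big(1-\ell_{j,n}(\Omega)\big).$$

*Every decoder succeeds with probability at most $\kappa+\Pr(Z<R)+1/R$.*

*Proof:* Let $E_B$ be the event that the decoder outputs $B$, and put $s(B)=P_B(E_B)$. For a set $U$ of size $K+1$, disjointness gives $\sum_{n\in U}P_U(E_{U\setminus\{n\}})\le1$. Summing over $U$ yields

$$p\,\mathbb E\sum_{n\notin\Omega}P_{\Omega\cup\{n\}}(E_\Omega)\le p\,\frac{N-K}{K+1}\le1.\tag{11}$$

Compare $\mathcal N(0,\Sigma+\phi\phi^{\mathsf T})$ with $\mathcal N(0,\Sigma)$. Put $x=\phi^{\mathsf T}\Sigma^{-1}\phi$ and $\ell=x/(1+x)$. The ratio of the first density to the second is everywhere at least $(1+x)^{-1/2}\ge1-\ell$. Their Hellinger affinity is $(1-x^2/(2+x)^2)^{1/4}\ge1-\ell^2$.

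Apply the density bound at the sensors in $H_n$. At the other sensors, the two product laws have affinity at least $1-\sum\ell^2$, so their total variation distance is at most $(2\sum\ell^2)^{1/2}$. Whenever the indicator in $Z$ equals one, it follows that

$$P_{\Omega\cup\{n\}}(E_\Omega)\ge(s(\Omega)-\kappa)_+\prod_{j\in H_n}(1-\ell_{j,n}(\Omega)).$$

By (11), $\mathbb E[Z(s(\Omega)-\kappa)_+]\le1$. The lemma follows from $s\le\kappa+\mathbf 1\{Z<R\}+Z(s-\kappa)_+/R$. ∎

Take $\kappa=\Lambda^{-1/4}$. It remains to choose the $H_n$ so that $Z\to\infty$ in probability.

Let $T$ be a $q$-sample with $q=(1-3\zeta)p$, and let $T',T''$ be $\zeta p$-samples, all three independent. With probability $1-o(1)$ their union has size at most $K$. In that case, complete it uniformly at random to a set $\Omega$ of size $K$. Otherwise draw $\Omega$ afresh. By symmetry, $\Omega$ is uniform.

### B. The case $M/\Lambda\to\infty$

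Let every $H_n$ contain all sensors. By (4), $JM\le(1-9\zeta)K$. By (9) and Markov's inequality, with probability at least $1-1/(\zeta\sqrt M)$,

$$q\sum_j\sum_{n\notin T}\ell_{j,n}(T)\le(1+\zeta)JM.$$

Suppose this holds and $T\subseteq\Omega$. Using $\prod(1-\ell)\ge1-\sum\ell$ and monotonicity,

$$Z\ge K\Big(1-p-\frac{(1+\zeta)(1-9\zeta)}{1-3\zeta}\Big)\ge\zeta K.$$

### C. The case $M=O(\Lambda)$

Here $JM=O(K\Lambda)$. Define the deterministic sets

$$H_n=\{j:\mathbb E\,\ell_{j,n}(T')\ge\Lambda^{-2}\}.$$

*Step 1: Sensors outside $H_n$.* Put $Y_n=\sum_{j\notin H_n}\ell_{j,n}(T')\ell_{j,n}(T'')$. When $\Omega\supseteq T'\cup T''$, monotonicity gives $\sum_{j\notin H_n}\ell_{j,n}(\Omega)^2\le Y_n$. By independence and (7),

$$\sum_n\mathbb EY_n\le\Lambda^{-2}\frac{JM}{\zeta p}=O(N/\Lambda).$$

So, with probability $1-o(1)$, only $o(N)$ indices have $Y_n>\kappa^2/2$ or lie in $T'\cup T''$.

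*Step 2: Degrees.* By (7), each sensor belongs to at most $b=M\Lambda^2/(\zeta p)=K^{\eta+o(1)}$ of the sets $H_n$. Hence $\sum_n|H_n|=O(N\Lambda^3)$. Call $n$ *light* if $|H_n|\le\Lambda^4$. All but $o(N)$ indices are light.

Let $B_j$ be the set of light $n$ with $j\in H_n$. For light $n$, define

$$\rho_n=\mathbf 1\{n\notin T\}\prod_{j\in H_n}\big(1-\ell_{j,n}(T\cap B_j)\big).$$

*Step 3: First moment.* Put $r_{j,n}=1-\mathbb E\,\ell_{j,n}(T\cap B_j)$. Apply Lemma 5 to the columns in $B_j$ of each sensor:

$$\sum_{n\text{ light}}\ \sum_{j\in H_n}\min\{-\ln r_{j,n},\Lambda\}\le(1+o(1))\frac{JC}{q}\le(1-6\zeta)N\Lambda.$$

By Markov's inequality, at least $(\zeta-o(1))N$ light indices have inner sum at most $(1-5\zeta)\Lambda$. For these indices no term is truncated. The product in $\rho_n$ is independent of whether $n\in T$, and its factors are nondecreasing in $T$. Harris's inequality gives

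$$\mathbb E\rho_n\ge(1-q)\prod_{j\in H_n}r_{j,n}\ge\tfrac12K^{-1+5\zeta}.$$

Remove from these indices the exceptions in Step 1, and call the remaining set $\mathcal G$. It depends only on $T'$ and $T''$, and it has size at least $\zeta N/2$ with probability $1-o(1)$. Condition on such $T',T''$. Then $X=\sum_{n\in\mathcal G}\rho_n$ satisfies

$$\mathbb EX\ge\tfrac{\zeta}{4}NK^{-1+5\zeta}\ge\tfrac{\zeta}{4}K^{\eta+5\zeta}.$$

*Step 4: Concentration.* The variable $\rho_n$ depends only on $T\cap A_n$, where $A_n=\{n\}\cup\bigcup_{j\in H_n}B_j$. These sets consist of light indices and have size at most $1+\Lambda^4b$. Moreover, $n'\in A_n$ if and only if $n\in A_{n'}$. Thus each $A_n$ meets at most $(1+\Lambda^4b)^2=K^{2\eta+o(1)}$ of the sets $A_{n'}$.

Since $0\le\rho_n\le1$, we get $\operatorname{Var}X\le K^{2\eta+o(1)}\mathbb EX$. This is $o((\mathbb EX)^2)$ because $\eta\le\zeta$. So $X\ge\mathbb EX/2$ with probability $1-o(1)$.

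*Step 5: Completion.* Every index contributing to $X$ lies outside $T\cup T'\cup T''$, and it joins $\Omega$ with conditional probability at most $p$. By Markov's inequality, indices outside $\Omega$ retain at least half of $X$ with probability at least $1-2p$. For each of them, the indicator in $Z$ equals one by Step 1, and the product in $Z$ is at least $\rho_n$ by monotonicity. Hence, with probability $1-o(1)$,

$$Z\ge\frac{p\,\mathbb EX}{4}\ge\frac{\zeta}{16}K^{5\zeta}.$$

All estimates in both cases are uniform in the matrices and in $\sigma$. Lemma 6 completes the proof. ∎

## APPENDIX E: PROOF OF PROPOSITION 1

Draw $\Psi$ from Haar measure. Enlarging a row space only helps the decoder, so assume each $\Phi_j$ has rank $M$. Reveal a uniform subset $B\subset\Omega$ of size $K-1$. The remaining index $n$ is uniform among $N-K+1$ candidates.

Let $\phi_{j,i}$ now denote the columns of $\Phi_j\Psi$, and put

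$$X_j=\phi_{j,n}^{\mathsf T}\Big(\sum_{i\in B}\phi_{j,i}\phi_{j,i}^{\mathsf T}\Big)^{-1}\phi_{j,n}.$$

Given $B$, $\Psi$ and the matrices, the mutual information between $n$ and the data is at most

$$\mathbb E\,\mathrm{KL}(P_{B\cup\{n\}}\,\|\,P_B)=\tfrac12\sum_j\mathbb E[X_j-\ln(1+X_j)]\le\tfrac14\sum_j\mathbb EX_j^2.$$

Each $X_j$ depends on $\Phi_j\Psi$ only through its row space, which is uniform, as for a Gaussian matrix. So $X_j$ has the law of a ratio $\chi^2_M/\chi^2_{K-M}$ of independent chi-squared variables, and

$$\mathbb EX_j^2=\frac{M(M+2)}{(K-M-2)(K-M-4)}.$$

Fano's inequality gives the claim. ∎
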